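\documentclass[11pt]{amsart}
\usepackage{fullpage,mathtools,amssymb,enumerate,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\smin}{smin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[An exponential smoothed lower bound]{An exponential smoothed lower bound for downhill gradient and restarted conjugate gradient methods in parameter identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider least-squares identification of $m$ parameters from data with Gaussian noise. Suppose that the model has a Lipschitz, uniformly injective Jacobian, and that the misfit has a Lipschitz gradient and a bounded level set. Then every method that lowers the misfit by a fixed multiple of the squared gradient norm converges linearly almost surely. If all constants are polynomial in $m$, it needs $m^{O(m)}\log(1/\varepsilon)$ iterations with high probability. Our main result is that the exponential factor is real. For each inverse polynomial noise level at most $m^{-4}$, we construct an identifiable $C^\infty$ model, with derivative bounds independent of $m$, that is hard for most data and most initial guesses in a box. Steepest descent with a fixed step, and restarted nonlinear conjugate gradient methods that stop at the first stationary point of each search ray, need $m^{\Omega(m)}$ iterations to reach a gradient norm $m^{-\Theta(m)}$. Given a polynomial bound on the steps, a second model forces $m^{\Omega(\sqrt m)}$ iterations on every monotone method with that bound and a Cauchy-type decrease, including trust-region Newton and Levenberg--Marquardt methods.
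\end{abstract}
\keywords{Parameter estimation, nonlinear conjugate gradient methods, linear convergence, smoothed analysis, lower bounds}
\maketitle

\section{Introduction}

The parameters of a dynamical model are usually fitted to measurements by minimizing a non-convex least-squares misfit. The standard tools are steepest descent, nonlinear conjugate gradient (NCG), Levenberg--Marquardt and trust-region methods~\cite{NW}, often started from several sampled guesses. Their worst-case behavior is poor. Finding an approximately stationary point is hard both in the oracle model and in the sense of complexity theory~\cite{CDHS,FGHS,HZ,Va}. Every polygonal descent path may need exponentially many segments~\cite{Ja}, and a random initial guess does not protect gradient descent from exponential delays near saddle points~\cite{Du}.

Riahi and Al Qattan~\cite{RQ} assert that steepest descent converges linearly for such problems as soon as the gradient is Lipschitz continuous. They also state a linear rate for NCG methods, and report successful fits to noisy data. The first assertion fails for some data: fitting $(u,u^2)$ to $(0,\frac12)$ gives the misfit $\frac12u^4+\frac18$, on which small fixed steps converge sublinearly. However, almost every perturbation of the data destroys this example, and measured data are always perturbed. One is led to ask whether noise makes descent methods converge linearly, at a rate that is of any use.

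This is a question of smoothed analysis in the sense of Spielman and Teng~\cite{ST}, who showed that slight noise makes the shadow-vertex simplex method polynomial. Generic nondegeneracy of stationary points is classical~\cite{DIL,SR}, but it gives no iteration count. Cortild and Cartis~\cite{CC} obtain favorable smoothed bounds for gradient, conjugate gradient and Newton-type methods, in particular for convex and gradient-dominated objectives. For combinatorial local search there are polynomial and quasi-polynomial smoothed bounds~\cite{ABPW,ER,GGM}, and it has been suggested that this is a general phenomenon~\cite{Ro}. The closest negative result that we know is due to Michel and Scott~\cite{MS}: with perturbed weights, the 3-FLIP algorithm for Max-Cut can have runs of length $2^{\Omega(\sqrt n)}$.

We answer the question for smooth identifiable problems with $m$ parameters and polynomially bounded constants. Linear convergence does hold almost surely, and $m^{O(m)}\log(1/\varepsilon)$ iterations suffice with high probability (Theorem~\ref{thm:upper}). The main result, Theorem~\ref{thm:lower}, shows that inverse polynomial noise cannot reduce this to a polynomial in $m$ and $\log(1/\varepsilon)$. It concerns monotone methods with a Cauchy-type decrease. Those whose steps never cross higher values of the misfit can need $m^{\Omega(m)}$ iterations, which matches the upper bound. Those that may also take arbitrary steps of a prescribed polynomial length can need $m^{\Omega(\sqrt m)}$. Both bounds hold for all admissible choices of steps at once, even choices made with full knowledge of the model and of the noise.

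Carving a long valley along a lattice path is a familiar device~\cite{FGHS,HZ,Va}, as is forcing short steps by bending the valley~\cite{Ja}. The difficulty is that such a valley must be exponentially flat, so that noise overwhelms its slope. We make the descent method measure the noise. The iterates are delivered to the middle of a level trench whose tilt is decided by one coordinate of the data. They must leave through the lower end, and their position then records one binary digit of that coordinate. A binary tree of such trenches performs a bisection. Each leaf carries a valley built for the noise values that lead to it.

Section~\ref{sec:GS} sets up the problem and the class of methods. Section~\ref{sec:model} constructs the model and bounds its derivatives. The two theorems are proved in Section~\ref{sec:conv} and applied to standard algorithms in Section~\ref{sec:ill}. Section~\ref{sec:conc} discusses their limits. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms. The letters $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change from line to line.

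\section{General settings}\label{sec:GS}

Let $y(\cdot,u)$ solve $\dot y=F(t,y,u)$, $y(0)=y_0$, where $u\in\R^m$ is the vector of parameters. Let $\Psi(u)\in\R^p$ collect the observed values of the state. For data $z\in\R^p$ and a Tikhonov weight $\alpha\ge0$, the misfit and its gradient are
\begin{equation}\label{eq:J}
J(u)=\frac\alpha2\|u\|^2+\frac12\|\Psi(u)-z\|^2,\qquad
\nabla J(u)=\alpha u+D\Psi(u)^T(\Psi(u)-z).
\end{equation}
The data are Gaussian with mean $\Psi(u^\dagger)$ and covariance $\sigma^2I$, where $u^\dagger$ is the true parameter. We express identifiability by the condition
\begin{equation}\label{eq:ident}
\|D\Psi(u)v\|\ge\mu\|v\|\qquad\text{for all }u,v\in\R^m,
\end{equation}
with $\mu>0$. It ensures that the noise acts on every direction of the parameter space.

Every smooth map $\Psi$ arises in this way: take $F=\Psi(u)$ and $y_0=0$, and observe $y(1)$. The integrated misfit of~\cite{RQ} is covered too. If $F=\sqrt3\,\Psi(u)$ and $\bar y$ is the measured trajectory, then $\frac12\int_0^1\|y-\bar y\|^2dt$ differs by a constant from $\frac12\|\Psi(u)-z\|^2$, where $z=\sqrt3\int_0^1t\,\bar y(t)\,dt$. We therefore work with $\Psi$ directly.

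For a sequence $(u_k)$ put $J_k=J(u_k)$, $g_k=\nabla J(u_k)$ and $s_k=u_{k+1}-u_k$. The upper bound concerns sequences with
\begin{equation}\label{eq:S}\tag{S}
J_k-J_{k+1}\ge c\|g_k\|^2\qquad\text{for a fixed }c>0 .
\end{equation}
For the lower bound, let $M$ be a positive integer. We call $(u_k)$ an \emph{$M$-descent sequence} if the following two conditions hold for every $k$.
\begin{enumerate}
\item[(D1)] $J_k-J_{k+1}\ge M^{-1}\|g_k\|\min\{\|g_k\|,\|s_k\|\}$.
\item[(D2)] The points $u_k$ and $u_{k+1}$ are joined by a polygon with at most $M$ edges, at whose vertices $J\le J_k$. Each edge is either \emph{low}, meaning that $J\le J_k$ on all of it, or \emph{short}, meaning that its length is at most $M$.
\end{enumerate}
The sequence is \emph{downhill} if all edges are low. Low edges may have any length. Condition (D1) is a weak form of the Cauchy decrease of trust-region theory. The polygon allows one step of the sequence to stand for a whole cycle of the following method.

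\medskip
\noindent\textbf{Algorithm 1} (restarted NCG). Given $u_k$, set $x_0=u_k$ and $d_0=-\nabla J(x_0)$. For at most $M$ indices $i=0,1,\dots$, choose a step length $t_i$ and a coefficient $\beta_i$, and set
\[
x_{i+1}=x_i+t_id_i,\qquad d_{i+1}=-\nabla J(x_{i+1})+\beta_id_i .
\]
Let $u_{k+1}$ be the last of these points, and repeat.

\section{Construction and Lipschitz analysis of the model}\label{sec:model}

Let $M\ge m\ge m_0$, where $m_0$ is a large absolute constant. Inequalities that hold once $m_0$ is large are used without comment. Fix $\sigma\in[e^{-M},m^{-4}]$ and integers $2\le d\le a$ with $1+d+(d+2)a\le m$. Put
\begin{gather*}
B=\lceil\log_2m\rceil,\quad K=2^B,\quad n=aB,\quad N=(d+2)n,\quad \Delta=\frac1{8N},\\
L=M^4,\quad \ell=M^{15},\quad R=\ell^2,\quad D=R^4,\quad \kappa=D^{-2},\quad \mu=D^{-3},\\
\eta=m^{-3},\quad r=\sigma\sqrt m,\quad r_j=2^{-j}r,\quad \lambda=2^{-n}/D,\quad b=\mu\eta r2^{-n}.
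\end{gather*}
Note that $N\le mB$, that $m^a\le2^n\le(2m)^a$, and that $\log(2/b)\le2M^2$. Here $n$ is the number of digits to be measured, $\ell$ is the lattice spacing, and $b$ will be the lower bound on the gradient.

Fix a smooth nondecreasing function $\chi$ that vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Set $\Theta(s)=\int_{-\infty}^s\chi$ and $\psi(s)=\frac12s^2\chi(s/\Delta)$. Let $e_0,\dots,e_{m-1}$ be the standard basis of $\R^m$ and let $X=\operatorname{span}(e_1,\dots,e_d)$. We call $\ip u{e_0}$ the \emph{height} of $u$.

\subsection{The bisection tree}
The data will have the form $z=(z',z'')\in\R^m\times\R^2$. The $d+2$ coordinates $z'_1,\dots,z'_d,z''_1,z''_2$ are called \emph{monitored}. A \emph{node} is a word $w$ in the letters $+,-$ of length $|w|\le N$, and it is a \emph{leaf} if $|w|=N$. The levels $0,\dots,N-1$ are divided into $n$ consecutive rounds $j=0,\dots,n-1$. The $d+2$ levels of a round \emph{test} the monitored coordinates in the order listed.

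Each node carries an estimate $\hat z_w\in\R^{m+2}$. We set $\hat z_\emptyset=0$. If $w$ belongs to round $j$, we obtain $\hat z_{w\pm}$ from $\hat z_w$ by adding $\pm r_j/2$ to the tested coordinate. Each node that is not a leaf also carries two directions $e,e'\in X$ and two numbers $\phi_w,\kappa_w$.
\begin{itemize}
\item If $w$ tests $z'_l$, then $e=e_l$, the vector $e'$ is another of $e_1,\dots,e_d$, and $\phi_w=\kappa_w=0$.
\item If $w$ tests $z''_1$ or $z''_2$, then $e=e_1$, $e'=e_2$ and $\kappa_w=\kappa$, and $\phi_w$ is $-\pi/2$ or $0$ respectively.
\end{itemize}
For a leaf we put $\phi_w=\kappa_w=0$.

We now draw the tree in the lattice $\ell\mathbb Z^m$. For $0\le i<N$ let $\delta_i=2^{B-1-(i\bmod B)}e_{d+1+\lfloor i/B\rfloor}$. Define the \emph{centers}
\[
o_\emptyset=-(2N+2)\ell e_0,\qquad o_{w\pm}=o_w+\ell(2e_0\pm\delta_{|w|}).
\]
If $|w|=i<N$, let $\Gamma_w$ be the union of the two paths from $o_w$ to $o_{w\pm}$ with successive displacements
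\[
\pm\ell e,\quad \ell e_0,\quad \pm\ell\delta_i,\quad \mp\ell e,\quad \ell e_0 .
\]
If $w$ is a leaf, let $\Gamma_w$ be a simple lattice path in $o_w+X$ that goes from $o_w$ to $o_w+\ell e_1$ and then through all points of the grid $o_w+\ell(\{1,\dots,K\}\times\{0,\dots,K-1\}^{d-1})$, row by row. For a leaf, $e$ denotes the direction of the last edge, and $e'$ is one of $e_1,\dots,e_d$ orthogonal to $e$.

Two distinct centers of level $i<N$ either differ in a coordinate that $\delta_i$ does not affect, or differ by a nonzero multiple of $4\ell\delta_i$. The centers of distinct leaves have distinct projections onto $X^\perp$. Hence the paths of one level are disjoint. A path reaches the height of the next level only at the centers of its children. Thus two of the paths meet only if they belong to a parent and its child, and then they meet orthogonally at the child's center.

Round every corner by one fixed smooth convex planar arc of curvature at most $1/200$. Parametrize $\Gamma_w$ by arc length $t$, with $t=0$ at $o_w$. If $w$ is not a leaf, the centers $o_{w\pm}$ have parameters $\pm T_w$, where $4\ell\le T_w\le2m\ell$. We prolong the curve straight to $|t|\le T_w+10$. If $w$ is a leaf, let $T_w$ be the parameter of the midpoint of the last edge, so that $\ell K^d/2\le T_w\le\ell K^d$. We prolong the curve straight to $t=-20$ and cut it at $T_w+20$.

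In the normal tube of radius $20$ about $\Gamma_w$, write $u=\Gamma_w(t)+q$ with $q$ normal to the curve. Locally the tube is described by a fixed planar curve and a Euclidean factor. So the derivatives of $t$ and $q$ have bounds independent of $m$, and $\nabla t$ is the unit tangent multiplied by a factor in $[0.9,1.2]$.

\subsection{The landscape}
Let $H_i=2-4\Delta i$. For $|w|=i<N$ put $\gamma_w=2\Delta/\Theta(T_w-\ell/2)$, so that $\Delta/(m\ell)\le\gamma_w\le\Delta/\ell$, and let
\[
h_w(t)=H_i-\gamma_w\Theta(|t|-\ell/2)+\psi(|t|-T_w).
\]
This profile is level for $|t|\le\ell/2$ and then descends toward both children. For a leaf let
\[
h_w(t)=H_N+\lambda\Big(\sqrt{1+(t-T_w)^2}-\sqrt{1+T_w^2}\Big)+\psi(-t-10)+\psi(t-T_w-10).
\]
Since $H_N=3/2$ and $\lambda T_w\le\ell/D$ for a leaf, all profiles are at least $11/8$.

To prevent long straight steps, we bend the trenches on certain \emph{winding intervals}. These are $\pm[\ell/8,\ell/4]$ if $w$ is not a leaf. For a leaf they are
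\[
I_1=[T_w-3\ell/8,\,T_w-\ell/4],\qquad I_2=[T_w-\ell/4,\,T_w-\ell/8].
\]
They lie in straight parts of $\Gamma_w$ with direction $e$. On a winding interval $[t_1,t_2]$ let
\[
A_w(t)=5\,\chi\Big(\frac{t-t_1}L\Big)\chi\Big(\frac{t_2-t}L\Big)\sin\frac tL,
\]
and let $A_w=0$ elsewhere. Then $|A_w'|\le\eta/20$. With $\tilde q=q-A_w(t)e'$, define
\[
P_w(u)=\min\big\{h_w(t)+\tfrac12\|\tilde q\|^2,\ 13\big\}
\]
in the tube, and $P_w=13$ outside it. This function equals $13$ near the boundary of the tube.

Finally we give the root a parent $*$, of level $-1$, whose trench opens into a wide funnel. Write $u=o_\emptyset+se_0+q$ with $q\perp e_0$. Put $\gamma_*=\Delta/R$ and $W(s)=(1+\Theta(-s-20))^{-4}$, and let
\[
P_*(u)=\min\big\{H_0+2\Delta-\gamma_*s+\psi(s)+\tfrac12W(s)\|q\|^2,\ 13\big\}.
\]
For $s\ge-20$ this has the same form as the end of any other parent trench.

Let $V_w=\{P_w\le3\}$, and let $V$ be the union of all these sets, including $V_*$. For $w\ne*$ we have $\|\tilde q\|\le2$ on $V_w$. On $V_*$ we have $|s|\le R/\Delta$ and $\|q\|\le R^3$. The geometry of the tree gives the following separation property.
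\begin{enumerate}
\item[(G)] If $v\ne w$, the closures of $\{P_v<13\}$ and $\{P_w<13\}$ are disjoint unless $v,w$ are a parent and its child. If a point of $V_v$ is within distance $1$ of a point of $V_w$, then $v,w$ are a parent and its child, and both points are within distance $10$ of the child's center.
\end{enumerate}

\begin{lemma}\label{lem:junction}
Let $v$ be a child of $w$, and let $u$ be within distance $20$ of $o_v$, with $P_w(u)<13$. Put $s=\ip{u-o_v}{e_0}$. If $s\ge-\gamma_w$, then $P_v(u)<P_w(u)-\Delta$. If $s<-\gamma_w$ and $P_v(u)<13$, then the derivatives of $P_v$ and $P_w$ at $u$ in the direction $e_0$ are both at most $-\gamma_w$.
\end{lemma}

\begin{proof}
Let $t$ be the coordinate of $u$ along $\Gamma_v$, and let $q_0$ be the part of $u-o_v$ orthogonal to both curves. Before truncation at $13$,
\[
P_w=H_{|v|}+2\Delta-\gamma_ws+\psi(s)+\tfrac12(t^2+\|q_0\|^2),\qquad
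P_v=h_v(t)+\tfrac12(s^2+\|q_0\|^2).
\]
The second assertion follows by differentiation. In the first case $s,|t|<5$. Hence $h_v(t)\le H_{|v|}+5\lambda$ and $\psi(s)\ge\frac12s^2-\frac12\Delta^2$. Therefore $P_w-P_v\ge2\Delta-5\gamma_w-\frac12\Delta^2-5\lambda>\Delta$.
\end{proof}

In the formula $\min(x,y)=\frac12(x+y-|x-y|)$, replace the absolute value by a smooth even convex function that agrees with it outside $[-\Delta,\Delta]$, obtained by rescaling a fixed one. Call the result $\smin$. It lies between $\min-\Delta$ and $\min$, and it equals $\min$ when $|x-y|\ge\Delta$. Its two partial derivatives are nonnegative and add up to $1$. Fix a smooth nondecreasing function $S\le8$ that is the identity on $(-\infty,7]$ and is constant on $[8,\infty)$. The \emph{landscape} is
\[
f=S\big(\smin(P_{\rm even},P_{\rm odd})\big),
\]
where $P_{\rm even}$ and $P_{\rm odd}$ are the minima of the $P_w$ over the even and the odd levels. We have $1\le f\le8$.

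\subsection{The model}
Let $\chi_w(u)=\chi(2-8\dist(u,o_w+X)/\ell)$ for $w\neq *$. These functions have disjoint supports, and $\chi_w=1$ within distance $\ell/8$ of $o_w+X$. Define
\[
\hat z=(\hat z',\hat z'')=\sum_w\chi_w\hat z_w,\qquad
\phi(u)=\sum_w\chi_w(u)\big(\phi_w+\kappa_w\ip u{e_1}\big),
\]
and put $\omega=(\cos\phi,\sin\phi)$ and $\omega^\perp=(-\sin\phi,\cos\phi)$. For $\|u\|\le D+2$ the function
\[
\rho(u)=\sqrt{2f(u)-\|\mu u-\hat z'(u)\|^2}
\]
takes values in $[1,4]$. The model is
\begin{equation}\label{eq:model}
\Psi(u)=(\mu u,\Phi(u)),\qquad
\Phi(u)=\chi(-1-\ip u{e_0})\,\chi(D+1-\|u\|)\,\big(\hat z''+\rho\,\omega\big)(u),
\end{equation}
with $\Phi=0$ for $\|u\|\ge D+1$. We take $\alpha=0$. Both cutoffs equal $1$ on $\Omega=\{\ip u{e_0}\le-2,\ \|u\|\le D\}$, and $\Omega$ contains all points within distance $20$ of $V$. On $\Omega$ we have $\frac12\|\Psi-\hat z\|^2=f$, and hence
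\begin{equation}\label{eq:Jf}
J=f-\ip{z'-\hat z'}{\mu u-\hat z'}-\rho\ip\zeta\omega+\tfrac12\|z-\hat z\|^2,\qquad \zeta:=z''-\hat z''.
\end{equation}
Thus the misfit equals the landscape wherever the local estimate of the data is exact. Put $\theta=1-\ip\zeta\omega/\rho$.

\begin{proposition}\label{prop:lip}
The map $\Phi$ is $C^\infty$, it vanishes at $0$, and its derivatives of order $j\ge0$ have norm at most $C_jN^j$. If $\|z\|_\infty\le r$, then on $\Omega$
\begin{equation}\label{eq:close}
|J-f|\le\tfrac1{10},\qquad|\theta-1|\le\tfrac1{100},\qquad
\|\nabla J-\theta\nabla f\|\le \frac{C}{m^3\ell}.
\end{equation}
At heights at most $\ip{o_\emptyset}{e_0}+5$, the last bound can be replaced by $\mu$. At points of $\Omega$ where $\chi_w=1$, we have for every $v\in X$
\begin{equation}\label{eq:slope}
\partial_vJ=\theta\,\partial_vf-\mu\ip{z'-\hat z'}v+\frac{\mu}{\rho}\ip\zeta\omega\ip{\mu u-\hat z'}v-\kappa_w\rho\ip v{e_1}\ip\zeta{\omega^\perp}.
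\end{equation}
\end{proposition}

\begin{proof}
Where $P_w<13$, its derivatives of order $j\ge1$ are at most $C_jN^{j-1}$. For $w=*$ this uses $|W^{(j)}|\le C_jW$ and the boundedness of $W\|q\|^2$ on that set. By (G), the same bounds hold for $P_{\rm even}$ and $P_{\rm odd}$ where they are below $13$. Where one of these two functions exceeds $11$, the landscape is $S$ applied to the other. Since $S$ is constant above $8$, the truncation at $13$ does not affect smoothness. The derivatives of $\smin$ of order $j$ are at most $C_jN^{j-1}$. The chain rule now gives the stated bounds for $f$ and for $\Phi$.

Let $\|z\|_\infty\le r$. Since $\|\hat z\|_\infty\le r$, we have $\|z-\hat z\|\le Cm^{-3}$, which gives the first two bounds in \eqref{eq:close}. Next differentiate \eqref{eq:Jf}, using
\[
\rho\nabla\rho=\nabla f-(\mu I-D\hat z')^T(\mu u-\hat z').
\]
This yields \eqref{eq:slope}, and also
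\[
\|\nabla J-\theta\nabla f\|\le C\|D\hat z\|+C\|z-\hat z\|\,(\mu+\|\nabla\phi\|).
\]
Here $\|D\hat z\|\le Cm^{-3}/\ell$ and $\|\nabla\phi\|\le C/\ell$. At the stated heights $\hat z$ and $\phi$ vanish identically, because $\hat z_\emptyset$, $\phi_\emptyset$ and $\kappa_\emptyset$ are zero.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

\subsection{Linear convergence for almost all data}
We begin with an arbitrary model. Part (i) below is the usual genericity argument (compare~\cite{DIL,SR}), carried out with only Lipschitz derivatives. Part (ii) gives the bound that we shall match.

\begin{theorem}\label{thm:upper}
Let $D\Psi$ be locally Lipschitz and satisfy \eqref{eq:ident}. Let $\mathcal Z$ be a set of data for which $\nabla J$ is $\xi$-Lipschitz on $\R^m$ and the level set $\{J\le\bar J\}$ lies in a fixed ball of radius $\bar R$. Consider data in $\mathcal Z$ and sequences satisfying \eqref{eq:S} with $J_0\le\bar J$.
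\begin{enumerate}[(i)]
\item Outside a null set of data, $J_k$ converges $Q$-linearly and $\|g_k\|$ tends to zero $R$-linearly along every such sequence.
\item Let $0<\varepsilon<2\xi\bar R$ and $0<\delta<1$. Outside a set of data of probability at most $\delta$, every such sequence has at most
\[
\frac1\delta\Big(1+\frac{32}{c\xi}\Big)\Big(\frac{5\xi\bar R}{\sigma\mu}\Big)^m\Big\lceil\log_2\frac{2\xi\bar R}\varepsilon\Big\rceil
\]
indices $k$ with $\|g_k\|>\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Cover $\R^m$ by countably many balls, on each of which a fixed set $I$ of $m$ rows of $D\Psi$ forms an invertible matrix $E(u)$. On such a ball $\nabla J(u)=E(u)^T(G(u)-z_I)$, where $G$ is locally Lipschitz and involves only the remaining coordinates of $z$. By Rademacher's theorem and the area formula~\cite{EG}, the points at which $G$ has no invertible derivative have a null image. By Fubini's theorem, for almost every $z$ each stationary point $u^\star$ has a neighborhood on which $\|\nabla J(u)\|\ge\mu_\star\|u-u^\star\|$ for some $\mu_\star>0$.

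The compact level set then contains finitely many stationary points, and one $\mu_\star$ serves for all of them. By \eqref{eq:S}, $g_k\to0$ and $J_k$ decreases to a limit $J_\infty$. For large $k$, the iterate $u_k$ is near a stationary point $u^\star$ with value $J_\infty$. Therefore
\[
c\|g_k\|^2\le J_k-J_\infty\le\frac\xi2\|u_k-u^\star\|^2\le\frac{\xi}{2\mu_\star^2}\|g_k\|^2\le\frac{\xi}{2c\mu_\star^2}(J_k-J_{k+1}),
\]
which proves (i).

(ii) The level set contains a minimizer, so $\|g_k\|\le2\xi\bar R$. Fix $\tau\le2\xi\bar R$. Among the iterates with $\tau/2<\|g_k\|\le\tau$, choose a maximal $2\tau/\xi$-separated set. The open balls of radius $\tau/\xi$ about its points are disjoint. They lie in the concentric ball $U$ of radius $3\bar R$, and $\|\nabla J\|\le2\tau$ on them. So their number is at most
\[
Y_\tau=\vol\{u\in U:\|\nabla J(u)\|\le2\tau\}\big/\vol\{u:\|u\|\le\tau/\xi\}.
\]
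For fixed $u$, the vector $\nabla J(u)$ is Gaussian with covariance at least $\sigma^2\mu^2I$. Hence
\[
\mathbb EY_\tau\le(6\bar R)^m(2\xi)^m(2\pi\sigma^2\mu^2)^{-m/2}\le(5\xi\bar R/(\sigma\mu))^m .
\]
On the ball of radius $2\tau/\xi$ about a chosen point, $J$ oscillates by at most $8\tau^2/\xi$. Each iterate under consideration is followed by a decrease of at least $c\tau^2/4$. So that ball contains at most $1+32/(c\xi)$ of them. Now sum over the values $\tau=2^{1-j}\xi\bar R>\varepsilon$, $j\ge0$, and apply Markov's inequality to $\sum Y_\tau$.
\end{proof}

\subsection{The lower bound}
We say that a sequence \emph{reaches accuracy $\varepsilon$} at the first step at which an iterate, or a vertex of one of the polygons in (D2), satisfies $\|\nabla J\|<\varepsilon$.

\begin{theorem}\label{thm:lower}
There are absolute constants $m_0,C,C_0,C_1,\dots$ with the following property. Let $M\ge m\ge m_0$ and $e^{-M}\le\sigma\le m^{-4}$. For each of the statements (a) and (b) below, there are
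\begin{itemize}
\item a model $\Psi(u)=(\mu u,\Phi(u))\in\R^m\times\R^2$ with $\mu\ge M^{-C}$, where $\Phi$ is $C^\infty$ and its derivatives of order $j$ have norm at most $C_j$;
\item a cube $Q$ of side at most $M^C$ containing the true parameter $u^\dagger=0$, and a subset $Q_0\subset Q$ of relative volume at least $1-1/M$;
\item a set $\G$ of data of probability at least $1-1/m$,
\end{itemize}
such that the following holds for $\alpha=0$ and every $z\in\G$. The gradient of $J$ is $1/M$-Lipschitz, $Q_0\subset\{J\le3\}\subset\{\|u\|\le M^C\}$, and:
\begin{enumerate}[(a)]
\item Every downhill $M$-descent sequence starting in $Q_0$ needs at least $M^{-C}m^{m/16}$ steps to reach accuracy $\sigma M^{-C}(2m)^{-m/4}$. At each of its stationary accumulation points, the Hessian is positive definite and has condition number at least $m^{m/4-2}$.
\item Every $M$-descent sequence starting in $Q_0$ needs at least $M^{-C}m^{\sqrt m}$ steps to reach accuracy $\sigma M^{-C}(2m)^{-\sqrt m}$.
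\end{enumerate}
\end{theorem}

The model of the theorem is $u\mapsto\Psi(u/M^3)$, with $\Psi$ from \eqref{eq:model}. Until the end of the proof we work in the variables of Section~\ref{sec:model}. In these variables short edges have length at most $1$, and (D1) implies
\begin{equation}\label{eq:D1}
J_k-J_{k+1}\ge M^{-7}\|g_k\|\min\{\|g_k\|,\|s_k\|\}.
\end{equation}

Let $Q=[-R,R]^m+(1-R)e_0$ and $Q_0=\{u\in Q:\ip u{e_0}\le-R/M\}$. The relative volume of $Q_0$ is at least $1-1/M$. In the coordinates of the funnel, the points of $Q_0$ satisfy $-2R\le s<0$, $W(s)\le(2M/R)^4$ and $\|q\|^2\le mR^2$. Hence $P_*\le5/2$ on $Q_0$.

Let $\G$ consist of the data with $\|z\|_\infty\le r$ such that, for $0\le j<n$, every monitored coordinate is at distance at least $\eta r_j$ from $r_j\mathbb Z$. Each of these $N$ conditions excludes a subset of $[-r,r]$ of length $4\eta r$. Since $z$ is centered at $\Psi(0)=0$,
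\[
\mathbb P(z\notin\G)\le2(m+2)e^{-m/2}+2N\eta\sqrt m\le1/m .
\]

Fix $z\in\G$. Let $w_0=\emptyset,w_1,\dots,w_N$ be the nodes visited by exact bisection: the next letter is the sign of the tested coordinate of $z-\hat z_{w_i}$. Suppose that $w_i$ is in round $j$. By induction, all monitored coordinates of $z-\hat z_{w_i}$ are at most $r_j$ in absolute value. The tested one is at least $\eta r_j$ in absolute value, because its estimate lies in $r_j\mathbb Z$. At the leaf $w_N$ all monitored errors are at most $r_n$.

For $i<N$ we reverse the parameter of $\Gamma_{w_i}$ if necessary, so that $o_{w_{i+1}}$ lies on the side $t>0$. We write $T=T_{w_N}$. In the tube of $w$ we use the vector
\[
v=\Gamma_w'(t)+A_w'(t)e',\qquad\|v\|\le1.01 .
\]
Where $P_w<13$, the derivative $\partial_vP_w$ is $h_w'(t)$ times a factor in $[0.9,1.2]$. On straight parts this factor is $1$, and $\partial_v$ is differentiation in $t$ at fixed $\tilde q$.

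\begin{lemma}\label{lem:slopes}
Let $u$ be a point of the tube of $w=w_i$ near which $f=P_w$.
\begin{enumerate}[(i)]
\item If $i<N$ and $-\ell/2\le t\le\ell/2+1$, then $\partial_vJ\le-1.01\,b$.
\item If $i=N$, then $|\partial_xJ-\theta\,\partial_xf|\le\lambda/10$ for every $x\in X$ with $\|x\|\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $u\in\Omega$ and $\chi_w=1$, so \eqref{eq:slope} applies.

(i) The first term of \eqref{eq:slope} is nonpositive. The third has absolute value at most $C\mu r_j(\mu D+r)\le\mu\eta r_j/20$, since $r\le m^{-7/2}$. Suppose that $w$ tests a coordinate of $z'$. Then the fourth term vanishes. By the choice of orientation and the bound on $A_w'$, the second is at most $-\frac{19}{20}\mu\eta r_j$.

Suppose instead that $w$ tests a coordinate of $z''$. Then $\omega^\perp$ is within $\kappa D=1/D$ of the corresponding unit vector, so the fourth term is at most $-\frac{19}{20}\kappa\eta r_j$. The second has absolute value at most $2\mu r_j=2\kappa r_j/D$. In both cases $\partial_vJ\le-\frac34\mu\eta r_j\le-\frac32b$.

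(ii) Here $\kappa_w=0$ and the monitored errors are at most $r2^{-n}$. So the second and third terms add up to at most $C\mu\sqrt m\,r2^{-n}\le\lambda/10$ in absolute value.
\end{proof}

We shall show that the iterates remain in the set
\[
\A=V_*\cup V_{w_N}\cup\bigcup_{i<N}\{u\in V_{w_i}:t>-\ell/4-1\}.
\]
This set stays away from the centers of all nodes other than $w_0,\dots,w_N$. So (G) has the following consequence, in which $x'=x$ is allowed.
\begin{enumerate}
\item[(G$'$)] Let $x\in\A$ and $x'\in V_w$ with $\|x-x'\|\le1$. Then $w$ is $*$ or one of the $w_i$. If $w=w_i$ with $i<N$ and $t(x')\le-\ell/4-1$, then $x\in V_w$ and $t(x)>-\ell/4-1$.
\end{enumerate}

\begin{lemma}\label{lem:gradient}
We have $\|\nabla J\|\ge b$ on $\A\setminus Z$, where $Z=\{u\in V_{w_N}:|t-T|\le1\}$.
\end{lemma}

\begin{proof}
Let $u\in\A\setminus Z$, and let $w$ minimize $P_w(u)$, so that $u\in V_w$. The error in the last bound of \eqref{eq:close} is at most one tenth of every slope $\gamma_{w_i}$, $i<N$. In the funnel it is at most $\mu=D^{-3}$, while $\gamma_*\ge1/D$.

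Suppose first that another potential is within $\Delta$ of $P_w$ at $u$. The two nodes are then a parent and its child, and the second case of Lemma~\ref{lem:junction} applies. The vector $\nabla f$ is a convex combination of their two gradients, so $\|\nabla f\|$ is at least the slope of the parent. The claim follows.

Otherwise $f=P_w$ near $u$. If $w$ is not a leaf, Lemma~\ref{lem:junction} shows that $u$ lies before the child's center, where the term $\psi$ vanishes. By (G$'$) there are three cases.

Let $w=w_i$ with $i<N$. Then $t>-\ell/4-1$. For $t\le\ell/2+1$ we apply Lemma~\ref{lem:slopes}(i). For larger $t$ we have $\|\nabla f\|\ge0.9\gamma_w$, and \eqref{eq:close} applies.

Let $w=w_N$. Then $|t-T|>1$, so $|h_w'(t)|\ge\lambda/\sqrt2$. Lemma~\ref{lem:slopes}(ii) with $x=v$ gives $\|\nabla J\|\ge\lambda/4\ge b$.

Let $w=*$. We have $0\le W'\le4W$, and $W\ge D^{-2}$ on $V_*$. If $W\|q\|^2\le\gamma_*/4$, then $\partial_sP_*\le-\gamma_*/2$. Otherwise $\|\nabla_qP_*\|=W\|q\|\ge\frac12\sqrt{W\gamma_*}$. In either case $\|\nabla f\|\ge D^{-2}$, which suffices.
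\end{proof}

Now fix an $M$-descent sequence with $u_0\in Q_0$. List the vertices of all its polygons in order, and insert points on the low edges so that consecutive points are at distance at most $1$. We call this list the \emph{chain}. Every chain point from $u_k$ onward has $J\le J_k\le J_0\le2.6$. By \eqref{eq:close}, a point of $\Omega$ with $J\le2.6$ has $f\le2.7$, and so it belongs to $V$. By induction, the chain and all low edges lie in $V$.

Consider a straight part of $\Gamma_w$ at distance at least $100$ from the centers, on which $h_w\le2$. There $f=h_w(t)+\frac12\|\tilde q\|^2$ for $\|\tilde q\|\le3$. Define the \emph{floor}
\[
J^\flat(t)=\min\{J(u):t(u)=t,\ \|\tilde q\|\le3\}.
\]
We use it only where $\chi_w=1$. By \eqref{eq:Jf}, the Hessian of $J$ along the disc of fixed $t$ is then $I+O(\|\zeta\|)\succeq\frac12I$. Hence
\begin{equation}\label{eq:PL}
\|\nabla J(u)\|^2\ge J(u)-J^\flat(t(u)).
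\end{equation}
Uniform bounds on $\partial_vJ$ give the same bounds on the difference quotients of $J^\flat$.

We say that a block of consecutive chain points \emph{crosses} an interval $I$ of such a straight part if it lies in $V_w$, has $t\in I$, and begins and ends within $1$ of opposite endpoints of $I$. Such a block contains a block that crosses any given subinterval of length at least $2$. The next lemma says that a sequence cannot pass through a winding interval and remain appreciably above its floor.

\begin{lemma}\label{lem:cool}
A block that crosses a winding interval $I$ contains an iterate $u_k$ with $J_k<\max_IJ^\flat+b$.
\end{lemma}

\begin{proof}
Remove length $L$ from both ends of $I$, and pass to a block that crosses the remaining interval. There $A_w=\pm5\sin(t/L)$.

Consider the part of one edge that belongs to this block. We claim that $t$ varies by at most $10L$ on it. This is clear for a short edge. On a low edge with nonconstant $t$, the quantity $\ip q{e'}$ is an affine function of $t$ that stays within $2$ of $A_w$. An interval of length $10L$ contains three consecutive extrema of $A_w$. At these, the second difference of $A_w$ is $\pm20$ and that of an affine function is $0$. Since $20>4\cdot2$, the claim follows.

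Thus $t$ varies by at most $10ML$ on the part of any one polygon in the block. Let $u_{k_0},\dots,u_{k_1}$ be the iterates in the block. Their $t$-increments add up in absolute value to at least $\ell/8-2L-2-20ML\ge\ell/10$. Each increment is at most $10ML\min\{1,\|s_k\|\}$. Therefore
\[
\sum_{k_0\le k<k_1}\min\{1,\|s_k\|\}\ge\frac{\ell}{100ML}=\frac{M^{10}}{100}.
\]
Put $E_k=J_k-\max_IJ^\flat$. Then $E_k\le2$, and we may assume that $E_{k_1}>0$. By \eqref{eq:PL}, $\|g_k\|^2\ge E_k$. So \eqref{eq:D1} gives
\[
E_{k+1}\le E_k\big(1-\tfrac12M^{-7}\min\{1,\|s_k\|\}\big)\qquad(k_0\le k<k_1).
\]
Hence $E_{k_1}\le2\exp(-M^3/200)<b$.
\end{proof}

\begin{lemma}\label{lem:confine}
The chain lies in $\A$.
\end{lemma}

\begin{proof}
Let $x'$ be the first chain point outside $\A$. By (G$'$), it lies in some $V_{w_i}$ with $i<N$, and $-\ell/4-3\le t(x')\le-\ell/4-1$. Follow the chain backward from $x'$. As long as $t\le-100$, property (G) keeps the preceding point in $V_{w_i}$. Since $u_0\notin V_{w_i}$, the chain has crossed $I=[-\ell/4,-\ell/8]$ before reaching $x'$.

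By Lemma~\ref{lem:slopes}(i), the floor decreases with slope at least $b$ on $[-\ell/2,-\ell/8]$. Thus Lemma~\ref{lem:cool} gives $J(x')<J^\flat(-\ell/4)+b$. On the other hand, $J(x')\ge J^\flat(t(x'))\ge J^\flat(-\ell/4)+b$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:gradient} and~\ref{lem:confine}, the chain must enter $Z$ in order to reach accuracy $b$. By (G), it then contains a block in $V_{w_N}$ that leads from $t\le100$ to $t\ge T-1$. We count the steps in this block in two ways.

\emph{All sequences.} Since $\|\nabla t\|\le2$, the block has polygonal length at least $(T-101)/2\ge\ell K^d/5$. One edge contributes at most the diameter of $V_{w_N}$, which is at most $2\ell K\sqrt d$. So the number of steps is at least
\begin{equation}\label{eq:countb}
K^{d-1}/(10M\sqrt d).
\end{equation}

\emph{Downhill sequences.} Choose an interval $I'\subset I_2$ of length $2L$ on which $A_{w_N}=5\sin(t/L)$ and $|\sin(t/L)|\ge\frac12$. The block crosses $I_1$ and afterwards crosses $I'$. By Lemma~\ref{lem:slopes}(ii), the floor is $2\lambda$-Lipschitz on $I_1\cup I_2$. By Lemma~\ref{lem:cool}, every point $x$ of the polygonal path during the crossing of $I'$ therefore satisfies
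\[
J(x)\le J^\flat(t(x))+\lambda\ell/2+b\le J^\flat(t(x))+\lambda\ell .
\]
Let $\nu=\ip{\tilde q}{e'}$, so that $|\nu|\le2$ and $\partial_{e'}f=\nu$. Integrating Lemma~\ref{lem:slopes}(ii) in the direction $e'$ gives
\[
J(x)\ge J(x-\nu e')+\nu^2/4-\lambda\ge J^\flat(t(x))+\nu^2/4-\lambda .
\]
Hence $\nu^2\le4\lambda(\ell+1)\le2^{-n}$.

Suppose that $t$ varies by $\tau$ on the part of one edge that belongs to this crossing. Take the second difference of $\nu=\ip q{e'}-A_{w_N}(t)$ at the endpoints and the midpoint of this part. On $I'$ the function $A_{w_N}''$ has constant sign and absolute value at least $5/(2L^2)$. We obtain
\[
\frac5{2L^2}\cdot\frac{\tau^2}4\le4\cdot2^{-n/2},\qquad\text{so that}\qquad\tau\le3L\,2^{-n/4}.
\]
The crossing changes $t$ by more than $L$. So the number of steps is at least
\begin{equation}\label{eq:counta}
2^{n/4}/(3M).
\end{equation}

\emph{Accumulation points.} A stationary accumulation point lies in $Z$. There, by \eqref{eq:Jf}, $J$ differs by an affine function from
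\[
h_{w_N}(t)+\tfrac12\|q\|^2-\rho\ip\zeta\omega .
\]
The number $\ip\zeta\omega$ is constant and has absolute value at most $2r2^{-n}$. Also $\lambda/3\le h_{w_N}''\le\lambda$. From $\rho\,\partial_t\rho=h_{w_N}'-\mu\ip{\mu u-\hat z'}e$ we see that $\partial_t\rho$ and its gradient are $O(1/D)$. It follows that
\[
\lambda/5\le\partial_t^2J\le2\lambda,\qquad\|\nabla_q\partial_tJ\|\le\lambda/10,\qquad\nabla_q^2J\succeq\tfrac12I .
\]
The Hessian is therefore positive definite, with condition number at least $1/(4\lambda)\ge2^n$.

\emph{Choice of $d$ and $a$.} For (a), take $d=2$ and $a=\lfloor(m-3)/4\rfloor$, and use \eqref{eq:counta}. For (b), take $d=a=\lfloor\sqrt m\rfloor-2$, and use \eqref{eq:countb}. In both cases $m^a\le2^n\le(2m)^a$ gives the stated counts.

It remains to dilate by $M^3$. The accuracy becomes $b/M^3\ge\sigma M^{-C}(2m)^{-a}$, and the identifiability constant becomes $\mu/M^3$. Since $N\le M^2$, Proposition~\ref{prop:lip} bounds the derivatives of order $j$ of the dilated map $\Phi$ by $C_jM^{-j}$. As $\|z\|\le1$ on $\G$, the Hessian of $J$ has norm at most $C/M^2\le1/M$. The bound on the level set follows from the first block of $\Psi$.
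\end{proof}

The proof also covers the other standard perturbation model, a random linear term. Fix $z''=(r/3,r/3)$, which meets the conditions defining $\G$, and let only $z'$ be random. Up to a constant, $J$ is then a fixed smooth function minus $\mu\ip{z'}u$, and the same conclusions hold.

\section{Illustration on classical methods}\label{sec:ill}

In this section $J$ is one of the misfits of Theorem~\ref{thm:lower}, with $z\in\G$. We write $\xi\le1/M$ for a Lipschitz constant of its gradient.

\subsection{Steepest descent}
Let $u_{k+1}=u_k-t_kg_k$ with $0<t_k\le1/\xi$. Then $J$ decreases along each step, and $J_k-J_{k+1}\ge\frac12\|g_k\|\|s_k\|$. The iterates form a downhill $M$-descent sequence. They satisfy \eqref{eq:S} if the $t_k$ are bounded below. This includes the step $1/(2\xi)$ of~\cite{RQ}, and every backtracking rule whose first trial multiplier is at most $M$.

\subsection{Restarted conjugate gradient methods}
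In Algorithm~1, let $t_i$ be the first stationary point of $J$ along the search ray. For any coefficients $\beta_i$, all directions are then descent directions and all edges are low. The first step of a cycle lowers $J$ by at least $\|g_k\|^2/(2\xi)$. So the restart points form a downhill $M$-descent sequence satisfying \eqref{eq:S}. This covers the Fletcher--Reeves, Polak--Ribi\`ere, Hestenes--Stiefel and Dai--Yuan formulas, as well as steepest descent with this line search. Combining Theorem~\ref{thm:upper}(ii), for $\delta=1/m$, with Theorem~\ref{thm:lower}(a), we obtain the following.

\begin{corollary}
Take $M=m$ and $\sigma=m^{-4}$ in Theorem~\ref{thm:lower}(a). Consider steepest descent with the fixed multiplier $m/2$, or Algorithm~1 with the above line search. With probability at least $1-2/m$, and from every initial guess in $Q_0$, these methods take $m^{\Theta(m)}$ iterations to reach the accuracy $m^{-\Theta(m)}$ stated there.
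\end{corollary}

Inexact searches can be treated in the same way. Suppose that no step increases $J$, and that the first step of each cycle satisfies the Wolfe conditions with constants $0<c_1<c_2<1$. That step lowers $J$ by at least $c_1(1-c_2)\|g_k\|^2/\xi$, so (D1) holds once $c_1(1-c_2)M^2\ge1$. Part (a) applies if the steps are low. Part (b) applies if each step is low or has length at most $M$.

\subsection{Trust-region and Levenberg--Marquardt methods}
Consider a trust-region method with radius $\Delta_k\le M$ and a model Hessian of norm at most $1$. For our problems, both the exact Hessian and the Gauss--Newton matrix $D\Psi^TD\Psi$ have this property. A step at least as good as the Cauchy step predicts a decrease of at least $\frac12\|g_k\|\min\{\|g_k\|,\Delta_k\}$~\cite[Lemma 4.3]{NW}. Suppose that a step is accepted only if it achieves a fraction $c_1>0$ of the predicted decrease. Then (D1) holds for $M\ge2/c_1$, and every edge is short. So part (b) applies, even when exact second derivatives are used and the subproblems are solved exactly.

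\subsection{Sampling of initial guesses}
Draw at most $\sqrt M$ initial guesses uniformly from $Q$. With probability at least $1-M^{-1/2}$, all of them lie in $Q_0$. Since $M$ may be any polynomial in $m$ with $M\ge m$, the lower bounds persist for any polynomial number of such samples fixed in advance.

\section{Summary and conclusion}\label{sec:conc}

For identifiable problems with bounded level sets, noise makes the linear convergence asserted in~\cite{RQ} for steepest descent true with probability one, under a Lipschitz gradient alone. The iteration count can nevertheless be exponential in the number of parameters. For fixed-step steepest descent, and for restarted NCG methods that stop at the first stationary point of each ray, the smoothed complexity is $m^{\Theta(m)}$ at accuracy $m^{-\Theta(m)}$. A superpolynomial bound remains for all $M$-descent sequences with polynomial $M$, including those produced by second-order methods.

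The hard models are constructed for the purpose and depend on $M$ and $\sigma$. Their difficulty lies in the dependence on the parameters, and we make no claim about any particular physical model. The lower bound does not cover non-monotone methods or unbounded jumps over higher values of the misfit. Nor does it cover NCG methods without restarts, unless their iterates satisfy (D1) and (D2). We do not know whether the exponent $\sqrt m$ in part (b) is optimal, or whether a model given by polynomials of fixed degree can measure the noise in the same way.

\end{document}
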